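# Minimax-Optimal Error Bounds for Causally Conditioned Directed Information Rates of Gaussian Sequences

Claude

*Autonomous unpublished manuscript*

**Abstract.** The causally conditioned directed information rate quantifies the influence of a process $x$ on a process $y$ in the presence of a third process $z$. For Gaussian sequences with rational spectra, Zheng and Lamperski estimate it from $N$ samples with error $O(N^{-1/2}\log N)$, with a prefactor that grows with the total dimension $n$. We give an estimator with error $O(\sqrt{\min\{n_X,n_Y\}/N})$, where $n_X$ and $n_Y$ are the dimensions of $x$ and $y$. This order is optimal, and it holds for $n$ up to order $N/\log^4N$. The estimator does not need a rational spectrum. In fixed dimension, it attains the minimax order $N^{-\min\{1/2,2\alpha\}}$ for every Hölder exponent $\alpha>0$, without knowing $\alpha$.

**Keywords:** Directed Information, Causality, Minimax Estimation

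## 1. Introduction

Directed information (DI) was defined by Massey (1990), and its causally conditioned form by Kramer (1998). For Gaussian processes it is equivalent to linear Granger causality (Barnett et al., 2009; Quinn et al., 2015). See Tsur et al. (2026) for a survey.

Finite-sample guarantees for discrete data appear in Jiao et al. (2013) and Quinn et al. (2015). Das and Babadi (2021) study the detection of Granger causality in sparse autoregressions. The closest work is Zheng and Lamperski (2025), abbreviated ZL below. Their Theorem 2 analyzes least-squares autoregressions of order $\Theta(\log N)$ for Gaussian sequences with rational spectra. At fixed confidence, its error bound has order $n_Y\sqrt{n/N}\log N$.

For independent samples, the bias of a plug-in estimate can be reduced by expanding the target in polynomials and estimating each one without bias. Kong and Valiant (2018) do this for the unexplained variance in regression. Koltchinskii and Li (2023) and Chang and Kuchibhotla (2026) treat general smooth functionals. Our estimator borrows this idea. The difficulties here are that the target involves projection onto an infinite past, and that separated pieces of the data can remain appreciably dependent when the spectrum is rough.

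This paper improves Theorem 2 of ZL in three ways.

1. Under their assumptions, the error is reduced to $\sqrt{\min\{n_X,n_Y\}/N}$ for $n$ up to order $N/\log^4N$. A matching lower bound is proved.
2. Rationality is replaced by Hölder smoothness of any order $\alpha>0$. In fixed dimension, the minimax error is shown to have order $N^{-\min\{1/2,2\alpha\}}$.
3. For growing dimensions with $n_Y=O(n_X)$, we give a necessary and sufficient condition for the error in item 1 to be attainable over a Hölder class.

A transition at $\alpha=1/4$ is familiar from quadratic functionals of densities (Bickel and Ritov, 1988), although the rate below the transition is different here.

Section 2 sets up the problem and Section 3 states the results. Sections 4, 5, and 6 prove a series formula for the rate, the error bound, and the lower bounds, respectively. Section 7 concludes.

## 2. Problem Setup

### 2.1 Notation

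We write $j=\sqrt{-1}$, $A^\star$ for the conjugate transpose, and $w[i:k]$ for the stack of $w[i],\dots,w[k-1]$. The spectral and Frobenius norms are $\|\cdot\|_2$ and $\|\cdot\|_F$, and $\|\cdot\|_\sharp$ stands for either one.

Functions of $\omega$ are $2\pi$-periodic. Integrals without limits, and convolutions, use the measure $d\omega/2\pi$ over one period. For matrix-valued functions, set
$$\langle U,V\rangle=\int\operatorname{Tr}(U^\star V),\qquad \|V\|_{L_2}^2=\langle V,V\rangle,\qquad \|V\|_\infty=\sup_\omega\|V(\omega)\|_2 .$$
"Polynomial" means trigonometric polynomial unless it is a function of another variable. A polynomial is *analytic* if it involves only $e^{jh\omega}$ with $h\ge0$. The Fejér kernel is $F_p=\sum_{|h|<p}(1-|h|/p)e^{jh\omega}\ge0$.

For a random scalar, $|X|_r=(\mathbb E|X|^r)^{1/r}$. For a random matrix-valued function,
$$\|V\|_{\sharp,r}=\sup_\omega\big|\,\|V(\omega)\|_\sharp\big|_r .$$
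If $r\ge2$ and $g$ is a deterministic scalar function, Minkowski's inequality gives
$$\Big|\Big(\int|g|^2\|V\|_\sharp^2\Big)^{1/2}\Big|_r\le\|g\|_{L_2}\|V\|_{\sharp,r}.\tag{1}$$

The constants $C,c>0$ may change between lines. They depend only on the parameters of the process class, and never on $N$, the dimensions, or the confidence level.

### 2.2 Causally Conditioned Directed Information Rates

As in ZL, the quantity of interest is
$$I^\infty=I^\infty(x\to y\|z)=\lim_{k\to\infty}\frac1k\sum_{i=1}^{k-1}I\big(x[0:i];y[i]\,\big|\,y[0:i],z[0:i]\big).$$

### 2.3 Problem

Let $w[k]=(x[k],y[k],z[k])\in\mathbb R^n$ be stationary with mean zero. Let $n_X,n_Y\ge1$ be the dimensions of $x$ and $y$, and put $m=\min\{n_X,n_Y\}$. The spectral density $\Phi$ satisfies
$$R[h]=\mathbb E\big[w[h]w[0]^\top\big]=\int e^{jh\omega}\Phi(\omega).$$
Let $\delta(d)$ be the minimum of $\|\Phi-Q\|_\infty$ over polynomials $Q$ of degree at most $d$.

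**Assumption 1.** $c_{\min}I\preceq\Phi(\omega)\preceq c_{\max}I$ for all $\omega$, where $0<c_{\min}<c_{\max}$.

**Assumption 2.** $\delta(d)\le L(d+1)^{-\alpha}$ for all integers $d\ge0$, where $\alpha,L>0$.

**Assumption 3.** The process is Gaussian.

Denote the class of such processes by $\mathcal P_\alpha$. Its parameters are $(c_{\min},c_{\max},\alpha,L)$. For non-integer $\alpha$, Assumption 2 is the Jackson–Bernstein description of a Hölder class.

The goal is to estimate $I^\infty$ from $w[0:N]$. The *minimax error* $\mathcal E(\mathcal P)$ is the infimum of all $\epsilon$ for which some estimator is within $\epsilon$ of $I^\infty$ with probability at least $3/4$ for every process in $\mathcal P$.

## 3. Information Rate Formula and Estimate

### 3.1 Optimal Prediction

Put $v=(y,z)$. Let $\Sigma$ and $\Gamma$ be the error covariances for predicting $w[0]$ and $v[0]$ from their respective infinite pasts.

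The class studied by ZL, which we call $\mathcal P_{\rm rat}$, has parameters $(c_{\min},c_{\max},b,\rho)$ with $b>0$ and $0<\rho<1$. Its members satisfy Assumptions 1 and 3 and have rational spectra. In addition, the optimal predictors $H(z)=\sum_{h\ge1}H_hz^{-h}$ of $w$ and $J(z)$ of $v$ have no poles, and have norm at most $b$, on $|z|\ge\rho$.

**Lemma 1.** *Every process in $\mathcal P_{\rm rat}$ has $\delta(d)\le Ce^{-cd}$. In particular, it satisfies Assumption 2 for every $\alpha$, with a suitable $L$.*

### 3.2 A Series for the Rate

Let $E$ be the $n\times n_Y$ matrix with $E^\top w=y$. Let $\Pi_x$ and $\Pi_y=EE^\top$ be the coordinate projections onto $x$ and $y$. Set $\Pi_1=I$ and $\Pi_0=I-\Pi_x$. Define
$$P\sum_hu_he^{jh\omega}=\sum_{h\ge1}u_he^{jh\omega},\qquad D_{s,t}u=s\Pi_y\int u+\Pi_tPu,$$
for $s\in[0,1]$ and $t\in\{0,1\}$. Each $D_{s,t}$ is a self-adjoint contraction on $L_2$.

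For bounded $n\times n$ functions $A_1,\dots,A_k$, acting by multiplication, set
$$f_k(A_1,\dots,A_k)=\frac12\int_0^1\Big[\big\langle E,\,A_kD_{s,t}A_{k-1}\cdots D_{s,t}A_1E\big\rangle\Big]_{t=0}^{t=1}\,ds .$$
The bracket is the value at $t=1$ minus the value at $t=0$. This form is multilinear, and
$$|f_k(A_1,\dots,A_k)|\le n_Y\prod_i\|A_i\|_\infty.\tag{2}$$

**Theorem 1.** *Let Assumptions 1 and 3 hold. Take $\kappa\ge\|\Phi\|_\infty$ and set $\Psi=I-\Phi/\kappa$. Then*
$$I^\infty=\frac12\log\frac{\det\Gamma_{yy}}{\det\Sigma_{yy}}=\sum_{k=2}^\infty f_k(\Psi,\dots,\Psi).$$

The first equality is the formula of ZL. The second is an expansion in the spirit of Gaussian walk-sums (Malioutov et al., 2006).

### 3.3 Estimating Causally Conditioned DI Rates

We estimate the $k$ arguments of $f_k$ from $k$ separated blocks of data. Given $\nu\in(0,1)$, set
$$\ell=\log(8/\nu),\qquad\Lambda=\frac N{n+\ell},\qquad K=\lfloor\Lambda^{1/4}\rfloor .$$
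For $2\le k\le K$, let $M_k=\lfloor N/(4k)\rfloor$ and $p_k=\lfloor\Lambda/k^3\rfloor$. For $1\le i\le k$, *block $i$* consists of the $3M_k$ consecutive times starting at $4(i-1)M_k$. Let $\mathcal C_i$ be its middle third. Using the trapezoidal window of Politis and Romano (1995), $\lambda_h=\min\{1,2-|h|/p_k\}$, define
$$\hat\Phi_{k,i}(\omega)=\frac1{M_k}\sum_{|h|<2p_k}\lambda_he^{-jh\omega}\sum_{a\in\mathcal C_i}w[a+h]w[a]^\top.\tag{3}$$
Let $\hat\kappa$ be the smallest integer power of two that is at least $2\|\hat\Phi_{K,1}\|_\infty$. The estimate is
$$\hat I=\sum_{k=2}^Kf_k\big(I-\hat\Phi_{k,1}/\hat\kappa,\dots,I-\hat\Phi_{k,k}/\hat\kappa\big).$$
It depends only on the data and $\nu$. Each term is computed by multiplying and truncating polynomials, and then integrating a polynomial in $s$.

The main result is proved in Section 5.

**Theorem 2.** *Suppose $N\ge C(n+\ell)$. For every process in $\mathcal P_\alpha$, with probability at least $1-\nu$,*
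$$|\hat I-I^\infty|\le C\left(\sqrt{\frac{m\ell}N}+n_Y\Big(\frac{n+\ell}N\Big)^{2\alpha}\right).\tag{4}$$
*For every process in $\mathcal P_{\rm rat}$, with probability at least $1-\nu$,*
$$|\hat I-I^\infty|\le C\left(\sqrt{\frac{m\ell}N}+n_Ye^{-c\Lambda^{1/4}}\right).\tag{5}$$
*If also $N\ge C(n+\ell)\log^4N$, the right side of (5) is at most $C\sqrt{m\ell/N}$.*

**Remark 1.** For every autoregressive order, the bound of ZL is at least of order $n_Y\Lambda^{-1/2}$. Thus (5) is never worse, up to constants. The gain can be polynomial. With scalar $x$ and $y$ and $n=N^{0.9}$, their bound has order $N^{-0.05}\log N$, while (5) has order $N^{-1/2}$.

### 3.4 Optimality

The following lower bounds are proved in Section 6.

**Theorem 3.** *For $N\ge n$,*
$$\mathcal E(\mathcal P_\alpha)\ge c\left(\sqrt{\frac mN}+mN^{-2\alpha}+m\Big(\frac n{mN^2}\Big)^{\frac{2\alpha}{4\alpha+1}}\right),$$
$$\mathcal E(\mathcal P_{\rm rat})\ge c\left(\sqrt{\frac mN}+\frac{\sqrt{mn\log N}}N\right).$$

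**Corollary 1.** *Let $N\ge Cn$.*

1. *If $N\ge Cn\log^4N$, then $\mathcal E(\mathcal P_{\rm rat})\asymp\sqrt{m/N}$. This order is unattainable if $N=o(n\log N)$.*
2. *For fixed dimensions and every $\alpha>0$, $\mathcal E(\mathcal P_\alpha)\asymp N^{-\min\{1/2,2\alpha\}}$.*
3. *If $n_Y=O(n_X)$, then $\mathcal E(\mathcal P_\alpha)=O(\sqrt{m/N})$ if and only if $mn^{4\alpha}=O(N^{4\alpha-1})$.*

*Proof.* Take $\nu=1/4$. The first two items follow directly from Theorems 2 and 3. For the third, let $\zeta=mn^{4\alpha}N^{1-4\alpha}$. The theorems place $\mathcal E(\mathcal P_\alpha)/\sqrt{m/N}$ between $c\,\zeta^{1/(8\alpha+2)}$ and $C(1+(n_Y/m)\zeta^{1/2})$. ∎

## 4. Proof of Theorem 1

We first record some standard facts and prove Lemma 1.

### 4.1 Preliminary Results

By Parseval's identity, any finite submatrix of the block Toeplitz matrix with symbol $A$ has norm at most $\|A\|_\infty$. Similarly, the covariance of any finite set of samples lies between $c_{\min}I$ and $\|\Phi\|_\infty I$. It follows that all one-step prediction error covariances are at least $c_{\min}I$.

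*Proof of Lemma 1.* The function $(I-H(1/z))^\top\Sigma^{-1}(I-H(z))$ equals $\Phi^{-1}$ on the unit circle. On $\rho<|z|<1/\rho$, it is holomorphic and bounded by $(1+b)^2/c_{\min}$. By Cauchy's estimate, on some annulus $e^{-c}\le|z|\le e^c$ it differs from its value at $z/|z|$ by at most $1/(2c_{\max})$. Its inverse is therefore holomorphic and bounded by $2c_{\max}$ there. Hence $\|R[h]\|_2\le2c_{\max}e^{-c|h|}$, and truncating the Fourier series gives the claim. ∎

**Lemma 2.** *Let $W=2F_{2p}-F_p$ and $\beta=\min\{\alpha,1/2\}$. Under Assumption 2, $\|\Phi-W*\Phi\|_\infty\le4\delta(p)$ and*
$$\|(W*\Phi)(\omega)-(W*\Phi)(\omega')\|_2\le C|\omega-\omega'|^\beta .$$

*Proof.* We have $\int|W|\le3$, and convolution with $W$ fixes polynomials of degree at most $p$. This gives the first bound.

Bernstein's inverse theorem states that a scalar function with best approximation errors at most $L(d+1)^{-\beta}$, $0<\beta<1$, is $\beta$-Hölder with constant $C_\beta L$ (Zygmund, 2002, Chapter III). Apply it to $u^\star\Phi u'$ for unit vectors $u,u'$, and convolve with $W$. ∎

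### 4.2 Proof of Theorem 1

The $i$th conditional mutual information in Section 2.2 is half the log-ratio of the determinants of the error covariances for predicting $y[i]$ from $v[0:i]$ and from $w[0:i]$. Projections onto increasing subspaces converge, so by stationarity these covariances tend to $\Gamma_{yy}$ and $\Sigma_{yy}$. Averaging proves the first equality. This is the argument of ZL, and it does not need rationality.

For the second equality, rescale so that $\kappa=1$. Then $0\preceq\Psi$ and $\|\Psi\|_\infty<1$. Associate $u=\sum_hu_he^{jh\omega}$ with the random variable $\sum_hu_h^\star w[-h]$, whose variance is $\langle u,\Phi u\rangle$. The orthogonal projection $D=D_{0,t}$ has as its range the past of $w$ if $t=1$, and the past of $v$ if $t=0$.

View $E$ as an isometry from $\mathbb C^{n_Y}$ into $L_2$, with adjoint $E^\dagger$. Note that $DE=0$. Write $S_1=\Sigma_{yy}$ and $S_0=\Gamma_{yy}$. The Schur complement formula and a Neumann series on the range of $D$ give
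$$S_t=E^\dagger\Phi E-E^\dagger\Phi D(D\Phi D)^{-1}D\Phi E=I-B,\qquad B=E^\dagger\Psi(I-D\Psi)^{-1}E.$$

Set $B(s)=E^\dagger\Psi(I-D_{s,t}\Psi)^{-1}E$. Since $D_{s,t}=D+sEE^\dagger$, the resolvent identity gives $B(s)=B+sB\,B(s)$. Therefore
$$\int_0^1\operatorname{Tr}B(s)\,ds=\int_0^1\operatorname{Tr}\big((I-sB)^{-1}B\big)\,ds=-\log\det S_t .$$
Expand $B(s)$ in its uniformly convergent Neumann series, and subtract the case $t=0$ from the case $t=1$. The term containing a single $\Psi$ cancels, and the term containing $k$ factors gives $2f_k(\Psi,\dots,\Psi)$. ∎

## 5. Proof of Theorem 2

We first bound the errors of the spectral estimates, and then follow their propagation through $f_k$.

Fix $2\le k\le K$ and write $M=M_k$ and $p=p_k$. Since $n\ge2$ and $\ell\ge2$,
$$M\ge\frac N{8k},\qquad K\le p\le\frac M2,\qquad\frac{(n+k\ell)p}M\le\frac8k.\tag{6}$$
No constant below depends on $k$.

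### 5.1 Probabilistic Error Bounds

For sequences $\xi,\xi'$ indexed by one block, let $\mathcal S(\xi,\xi')$ be the right side of (3) with $\xi[a+h]\xi'[a]^\top$ in place of $w[a+h]w[a]^\top$.

**Lemma 3.** *Let $\xi,\xi'$ be zero-mean and jointly Gaussian, with stacked covariances at most $\sigma^2I$ and $\sigma'^2I$. Put $\Delta=\mathcal S(\xi,\xi')-\mathbb E\mathcal S(\xi,\xi')$. Let $G$ and $V$ be deterministic functions, where $G$ is $n\times n$ and $V$ has $n$ rows and at most $n$ columns. For $2\le r\le k\ell$,*
$$|\langle G,\Delta\rangle|_r\le C\sigma\sigma'\sqrt{r/M}\,\|G\|_{L_2},\tag{7}$$
$$\Big|\,\Big\|\int\Delta V\Big\|_\sharp\Big|_r\le C\sigma\sigma'\sqrt{\frac{n+r}M}\Big(\int\|V\|_\sharp^2\Big)^{1/2},\tag{8}$$
$$\|\Delta\|_{2,k\ell}\le C\sigma\sigma'k^{-1/2}.\tag{9}$$

*Proof.* Write $G=\sum_hG_he^{-jh\omega}$. Then $\langle G,\mathcal S(\xi,\xi')\rangle=\xi'^\top A\xi$, where $A$ has block $\lambda_hG_h^\star/M$ in position $(a,a+h)$ for $a\in\mathcal C_i$ and $|h|<2p$. Thus
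$$\|A\|_F\le\frac{\|G\|_{L_2}}{\sqrt M},\qquad\|A\|_2\le\frac1M\sum_{|h|<2p}\|G_h\|_2\le\frac{2\sqrt p}M\|G\|_{L_2}.$$
For a standard Gaussian vector $g$, the Hanson–Wright inequality gives $|g^\top Bg-\operatorname{Tr}B|_r\le C(\sqrt r\|B\|_F+r\|B\|_2)$ (Vershynin, 2018). Represent $\xi$ and $\xi'$ as images of $g$ under matrices of norm at most $\sigma$ and $\sigma'$. By (6), $rp/M\le4$ for all $r\le n+k\ell$. So (7) holds on this larger range of $r$.

Next consider (8) with $\sharp=2$. Take $1/4$-nets of the two complex unit spheres, each with at most $9^{2n}$ points. The spectral norm is at most twice the maximum of $|u^\star(\int\Delta V)u'|$ over the nets. Apply (7) with $G=u(Vu')^\star$ and moment order $n+r$. Taking the maximum costs a factor at most $9^{4n/(n+r)}\le9^4$. For $\sharp=F$, apply this result to each column and add the squares by Minkowski's inequality.

Finally, $\Delta(\omega)=\int\Delta V$ for $V(\omega')=\sum_{|h|<2p}e^{jh(\omega-\omega')}I$, and $\int\|V\|_2^2\le4p$. So (9) follows from (8) and (6). ∎

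Until the last step of Section 5.3, replace $\hat\kappa$ by a deterministic $\kappa\in[\|\Phi\|_\infty,5c_{\max}]$. Set
$$\theta=1-\frac{c_{\min}}{5c_{\max}},$$
and fix constants $\theta<\theta_1<\theta_2<\theta_3<1$. Divide the data by $\sqrt\kappa$, which changes $\delta$ by a bounded factor. We may then take $\kappa=1$ and $0\preceq\Psi\preceq\theta I$. Define
$$\hat\Psi_i=I-\hat\Phi_{k,i},\qquad\bar\Psi=\mathbb E\hat\Psi_i=W*\Psi,\qquad\Delta_i=\hat\Psi_i-\bar\Psi .$$
The function $\bar\Psi$ is Hermitian. Since $p\ge K$, Lemma 2 gives $\|\bar\Psi\|_\infty\le\theta_1$ when $\Lambda\ge C$.

Let $\mathcal F_i$ be generated by the first $i$ blocks, with $\mathcal F_0$ trivial. Write the data in block $i$ as $\mu+\xi$, where $\mu$ is their conditional mean given $\mathcal F_{i-1}$. Then $\xi$ is independent of $\mathcal F_{i-1}$ and has covariance at most $I$.

The cross-covariance of block $i$ with the earlier blocks involves only lags larger than $M$. It is unchanged if a polynomial of degree $M$ is subtracted from $\Phi$, so its norm is at most $\delta(M)$. Consequently,
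$$\operatorname{Cov}(\mu)\preceq\sigma^2I,\qquad\sigma=\frac{\delta(M)}{\sqrt{1-\theta}},\qquad(\sigma+\sigma^2)\log M\le C.\tag{10}$$
Decompose $-\Delta_i=\Delta_i^0+\Delta_i^1+\Delta_i^2$, where the three terms are the centered versions of
$$\mathcal S(\xi,\xi),\qquad\mathcal S(\mu,\xi)+\mathcal S(\xi,\mu),\qquad\mathcal S(\mu,\mu).$$
By (9),
$$\|\Delta_i^e\|_{2,k\ell}\le C\sigma^ek^{-1/2},\qquad e=0,1,2.\tag{11}$$

We will use Hölder's inequality with the exponents $r_0=\infty$ and $r_i=k\ell/i$. For $1\le i\le k$, they satisfy $r_i\ge\ell$ and $1/r_i=1/r_{i-1}+1/(k\ell)$.

**Lemma 4.** *Let $G$ be an $\mathcal F_{i-1}$-measurable $n\times n$ polynomial of rank at most $2n_Y$ at every frequency. Then*
$$|\langle G,\Delta_i\rangle|_\ell\le C\sqrt{\ell/M}\,\|G\|_{F,r_{i-1}}+Cn_Y\delta(M)^2\|G\|_{2,r_{i-1}}.$$

*Proof.* For $\Delta_i^0$, condition on $\mathcal F_{i-1}$ and apply (7) and (1). This gives a bound of the first type.

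For $\Delta_i^2$, use $|\langle G,\Delta_i^2\rangle|\le2n_Y\int\|G\|_2\|\Delta_i^2\|_2$, Hölder's inequality, and (11). This gives a bound of the second type.

It remains to treat $\Delta_i^1$. For a sequence $g$ on the block, extended by zero, let $\mathcal H(g)$ have block entry $g[a+h]$ in row $h$ and column $a$. Here $|h|<2p$ and $a$ ranges over the block. By (3), each of $\langle G,\mathcal S(\mu,\xi)\rangle$ and $\langle G,\mathcal S(\xi,\mu)\rangle$ has the form $\xi^\top q$, where $q$ is $\mathcal F_{i-1}$-measurable and
$$\|q\|_2\le M^{-1}\|G\|_{L_2}\|\mathcal H(\mu')\|_2 .$$
In the first case $\mu'=\mu$. In the second, $\mu'$ is $\mu$ set to zero outside $\mathcal C_i$.

A centered Gaussian $d_1\times d_2$ matrix $Z$ satisfies
$$\mathbb E\|Z\|_2\le\sqrt{2\max\{\|\mathbb EZZ^\top\|_2,\|\mathbb EZ^\top Z\|_2\}\log(d_1+d_2)}$$
(Tropp, 2015, Theorem 4.1.1). For $Z=\mathcal H(g)$ with $g$ standard Gaussian, both dimensions and both second-moment norms are at most $\max\{3M,4pn\}\le16M$. Also, $g\mapsto\|\mathcal H(g)\|_2$ is $2\sqrt p$-Lipschitz. Gaussian concentration and (6) give
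$$\big|\,\|\mathcal H(g)\|_2\big|_{k\ell}\le C\sqrt{M\log M}+C\sqrt{pk\ell}\le C\sqrt{M\log M}.$$
The vector $\sigma g$ is distributed as $\mu'$ plus an independent centered Gaussian vector. By Jensen's inequality, $\mu'$ satisfies the same bound multiplied by $\sigma$. By (10), this is at most $C\sqrt M$.

Given $\mathcal F_{i-1}$, the variable $\xi^\top q$ is centered Gaussian. Hölder's inequality and (1) now yield
$$|\xi^\top q|_\ell\le C\sqrt\ell\,\big|\,\|q\|_2\big|_\ell\le C\sqrt{\ell/M}\,\|G\|_{F,r_{i-1}}.\qquad∎$$

### 5.2 Operator Bounds

Throughout this subsection, $D$ denotes any $D_{s,t}$. Although $D$ is a contraction on $L_2$, it is unbounded in the supremum norm. The next lemma recovers decay in that norm through a two-norm inequality of the kind used by Lasota and Yorke (1973).

**Lemma 5.** *For every random analytic polynomial $V$, $r\ge2$, and $i\ge0$,*
$$\|(D\bar\Psi)^iV\|_{\sharp,r}\le C\theta_2^i\|V\|_{\sharp,r}.$$

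*Proof.* Put $[V]_\sharp=\|(\int V^\star V)^{1/2}\|_\sharp$. Testing on vectors, or column by column, shows that
$$[D\bar\Psi V]_\sharp\le\theta_1[V]_\sharp,\qquad\Big\|\int AV\Big\|_\sharp\le\|A\|_\infty[V]_\sharp.\tag{12}$$
Also $|[V]_\sharp|_r\le\|V\|_{\sharp,r}$, by (1).

Let $P_+u=Pu+\int u$, so that $Du=\Pi_tP_+u+(s\Pi_y-\Pi_t)\int u$. Since $P_+V=V$, the Cauchy integral formula gives
$$P_+(\bar\Psi V)(\omega)=\bar\Psi(\omega)V(\omega)+\int\frac{\bar\Psi(\omega')-\bar\Psi(\omega)}{1-e^{j(\omega-\omega')}}V(\omega'),$$
where the integral is over $|\omega'-\omega|\le\pi$. By Lemma 2, the kernel has norm at most $C|\omega-\omega'|^{\beta-1}$. Choose a constant $\eta>0$ so that this bound integrates to at most $\theta_2-\theta_1$ over $|\omega-\omega'|\le\eta$. Outside this interval the kernel is bounded, and (12) applies. Hence
$$\|D\bar\Psi V\|_{\sharp,r}\le\theta_2\|V\|_{\sharp,r}+C|[V]_\sharp|_r .$$
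By (12), the numbers $a_i=\|(D\bar\Psi)^iV\|_{\sharp,r}$ satisfy $a_{i+1}\le\theta_2a_i+C\theta_1^ia_0$. Summing this recursion proves the lemma. ∎

**Lemma 6.** *Let $Y_i$ be $\mathcal F_i$-measurable $n\times n_Y$ analytic polynomials. Set $X_0=Y_0$ and $X_i=D\hat\Psi_iX_{i-1}+Y_i$. For a constant $C_1$ and $\gamma=\theta_2+C_1k^{-1/2}$,*
$$\|X_i\|_{\sharp,r_i}\le C\sum_{l=0}^i\gamma^{i-l}\|Y_l\|_{\sharp,r_l},\qquad0\le i\le k.$$
*The bound also holds with every $\hat\Psi_i$ replaced by $\bar\Psi$.*

*Proof.* We first show that every $\mathcal F_{i-1}$-measurable $n\times n_Y$ analytic polynomial $V$ satisfies
$$\|D\Delta_iV\|_{\sharp,r_i}\le Ck^{-1/2}\|V\|_{\sharp,r_{i-1}}.\tag{13}$$
All frequencies of $u=\Delta_iV$ exceed $-2p$. Thus $Pu=u-g*u$ with $g=\sum_{h=0}^{2p-1}e^{-jh\omega}$, and
$$\|Du\|_{\sharp,r_i}\le2\|u\|_{\sharp,r_i}+\|g*u\|_{\sharp,r_i}.$$
The first term obeys the bound in (13) by Hölder's inequality and (11).

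For $g*(\Delta_i^0V)$, condition on $\mathcal F_{i-1}$ and apply (8) to $g(\omega-\cdot)V$. Since $\|g\|_{L_2}^2=2p$, the required bound follows from (1) and (6). For $g*((\Delta_i^1+\Delta_i^2)V)$, use Hölder's inequality, (11), and $\int|g|\le C\log M$. The logarithm is absorbed by (10). This proves (13).

With the second summand omitted for $l=0$, we have
$$X_i=\sum_{l=0}^i(D\bar\Psi)^{i-l}\big(Y_l+D\Delta_lX_{l-1}\big).$$
Lemma 5 and (13) give
$$\|X_i\|_{\sharp,r_i}\le B_i:=\sum_{l=0}^i\theta_2^{i-l}\Big(C\|Y_l\|_{\sharp,r_l}+C_1k^{-1/2}\|X_{l-1}\|_{\sharp,r_{l-1}}\Big).$$
Thus $B_i\le\gamma B_{i-1}+C\|Y_i\|_{\sharp,r_i}$, which proves the bound. The last statement follows from Lemma 5 alone. ∎

The next lemma shows that the bias from the window is quadratic in the approximation error.

**Lemma 7.** *With $d=\lfloor p/k\rfloor$,*
$$|f_k(\Psi,\dots,\Psi)-f_k(\bar\Psi,\dots,\bar\Psi)|\le Cn_Y\theta_3^k\,\delta(p)\delta(d).$$

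*Proof.* Take a best approximation of $\Psi$ of degree $d$, and shrink it by a scalar if necessary. This gives $Q$ with $\|Q\|_\infty\le\theta$ and $\|\Psi-Q\|_\infty\le2\delta(d)$. Lemma 2 then gives $\|\bar\Psi-Q\|_\infty\le6\delta(d)$.

Telescope the difference into $k$ terms. Each has one argument $\Psi-\bar\Psi$, and its other arguments are $\Psi$ or $\bar\Psi$.

If all those other arguments are replaced by $Q$, the term vanishes. Indeed, its integrands then have the form
$$\langle U,(\Psi-\bar\Psi)V\rangle=\langle UV^\star,\Psi-\bar\Psi\rangle,$$
where $UV^\star$ has degree at most $kd\le p$, while $\Psi-\bar\Psi$ has no frequencies in $[-p,p]$.

Make the replacements one at a time and apply (2). The total change is at most $24k^2n_Y\theta_1^{k-2}\delta(p)\delta(d)$. ∎

### 5.3 Proof of Theorem 2

*Fluctuation of one term.* Fix $s$. For $t\in\{0,1\}$, set $U_0^t=V_0^t=E$ and
$$U_i^t=D_{s,t}\bar\Psi U_{i-1}^t,\qquad V_i^t=D_{s,t}\hat\Psi_iV_{i-1}^t .$$
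Since $D_{s,t}$ and $\bar\Psi$ are self-adjoint, telescoping gives
$$f_k(\hat\Psi_1,\dots,\hat\Psi_k)-f_k(\bar\Psi,\dots,\bar\Psi)=\frac12\int_0^1\sum_{i=1}^k\langle G_i,\Delta_i\rangle\,ds,\tag{14}$$
where
$$G_i=U_{k-i}^1(V_{i-1}^1)^\star-U_{k-i}^0(V_{i-1}^0)^\star .$$
The polynomial $G_i$ is $\mathcal F_{i-1}$-measurable and has rank at most $2n_Y$.

Lemma 6 gives $\|V_i^t\|_{2,r_i}\le C\gamma^i$. Since $D_{s,1}-D_{s,0}=\Pi_xD_{s,1}$, the difference $Z_i=V_i^1-V_i^0$ satisfies
$$Z_i=D_{s,0}\hat\Psi_iZ_{i-1}+\Pi_xV_i^1,\qquad Z_0=0.$$
The matrix $\Pi_xV_i^1(\omega)$ has rank at most $m$, so $\|\Pi_xV_i^1\|_{F,r_i}\le C\sqrt m\,\gamma^i$. A second application of Lemma 6 gives $\|Z_i\|_{F,r_i}\le Ci\sqrt m\,\gamma^i$.

The deterministic functions $U_i^t$ and $U_i^1-U_i^0$ obey the same bounds. Therefore
$$\|G_i\|_{2,r_{i-1}}\le C\gamma^{k-1},\qquad\|G_i\|_{F,r_{i-1}}\le Ck\sqrt m\,\gamma^{k-1}.$$
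As $k\to\infty$, $\gamma\to\theta_2<\theta_3$, so $k^3\gamma^{k-1}\le C\theta_3^k$ for all $k$. By Lemma 4 and (6), the $|\cdot|_\ell$ norm of (14) is at most
$$C\theta_3^k\Big(\sqrt{m\ell/N}+n_Y\delta(M)^2\Big).$$

*Summation.* Let $\hat I_\kappa$ be the estimate with the deterministic scale $\kappa$. Put $d_k=\lfloor p_k/k\rfloor=\lfloor\Lambda/k^4\rfloor$, and note that $\delta(M_k)^2\le\delta(p_k)\delta(d_k)$. Theorem 1, Lemma 7, and (2) now give
$$|\hat I_\kappa-I^\infty|_\ell\le C\sqrt{\frac{m\ell}N}+Cn_Y\Big(\theta^K+\sum_{k=2}^K\theta_3^k\,\delta(p_k)\delta(d_k)\Big).\tag{15}$$

On $\mathcal P_\alpha$, we have $\delta(p_k)\delta(d_k)\le Ck^{7\alpha}\Lambda^{-2\alpha}$. So the parenthesis in (15) is at most $C\Lambda^{-2\alpha}$.

On $\mathcal P_{\rm rat}$, Lemma 1 bounds the $k$th summand by $C\theta_3^{k/2}e^{-c(k+\Lambda/k^3)}$. Since $k+\Lambda/k^3\ge\Lambda^{1/4}$, the parenthesis is at most $Ce^{-c\Lambda^{1/4}}$.

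Markov's inequality gives $\mathbb P(|X|>e|X|_\ell)\le e^{-\ell}=\nu/8$. Thus $\hat I_\kappa$ satisfies (4) or (5), according to the class, outside an event of probability $\nu/8$.

*The estimated scale.* Return to the original units. Apply (8) to each Fourier coefficient of $\hat\Phi_{K,1}-\mathbb E\hat\Phi_{K,1}$. Together with Lemma 2 and $p_K\le8\Lambda^{1/4}$, this gives
$$\big|\,\|\hat\Phi_{K,1}-\Phi\|_\infty\big|_\ell\le4\delta(p_K)+Cp_K\sqrt{\frac{n+\ell}{M_K}}\le4\delta(K)+C\Lambda^{-1/8}.$$
For $\Lambda\ge C$, it follows that $\|\hat\Phi_{K,1}-\Phi\|_\infty\le c_{\min}/4$ with probability at least $1-\nu/8$. On this event,
$$\tfrac32\|\Phi\|_\infty\le\hat\kappa\le5\|\Phi\|_\infty .$$
This deterministic interval contains at most two powers of two. A union bound over them proves (4) and (5).

Finally, if $\Lambda\ge C\log^4N$, then $n_Ye^{-c\Lambda^{1/4}}\le N^{-1/2}$, because $n_Y\le N$. ∎

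## 6. Proof of Theorem 3

We use Le Cam's method, first with pairs of processes and then with a mixture in the style of Ingster (1993).

### 6.1 Preliminary Results

Suppose the rate of a reference process differs by at least $\Delta$ from the rate of every component of a mixture. If the two laws of the data are within $1/4$ in total variation, then $\mathcal E\ge\Delta/2$. Otherwise, the event that an estimator is close to the reference rate would have probability at least $3/4$ under one law and at most $1/4$ under the other.

Our examples have spectra $I-\Psi$ with $\Psi=\sum_h\Psi_he^{jh\omega}$ a polynomial. They are placed in the classes by multiplying the data by $\sqrt{(c_{\min}+c_{\max})/2}$. This does not affect rates, predictors, or total variation.

**Lemma 8.** *For a sufficiently small constant $\epsilon>0$, the rescaled process belongs to:*

- *$\mathcal P_\alpha$, if $\|\Psi\|_\infty\le\epsilon$ and $\delta(d)\le\epsilon(d+1)^{-\alpha}$ for all $d$;*
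- *$\mathcal P_{\rm rat}$, if $\sum_h\rho^{-|h|}\|\Psi_h\|_2\le\epsilon$.*

*Proof.* Only the predictor bounds need an argument. For $X=I-\sum_{h\ge1}H_h^\top e^{jh\omega}$, the normal equations read $P\Phi X=0$. Hence $X=\sum_{i\ge0}(P\Psi)^iI$. The weighted coefficient norm is submultiplicative and is not increased by $P$. So
$$\sum_h\rho^{-h}\|H_h\|_2\le\frac\epsilon{1-\epsilon}\le b .$$
The same argument applies to $J$. ∎

### 6.2 Two-Point Bounds

For $i\le m$, let
$$y_i[k]=a\,x_i[k-h]+\sqrt{1-a^2}\,\eta_i[k],$$
where $\eta$ and all remaining coordinates of $w$ are independent standard Gaussian white noises. Then $v$ is white and $I^\infty=-\frac m2\log(1-a^2)$. The polynomial $\Phi-I$ has degree at most $h$ and norm $a$. Let $a_0>0$ be a small constant, so that Lemma 8 applies below.

First take $h=1$, and compare $a=a_0$ with $a'=a_0(1+(mN)^{-1/2})$. Both processes belong to both classes. Given $x[0:N]$, their laws differ in $m(N-1)$ independent scalar Gaussians. The Kullback–Leibler divergence is therefore at most $CmN(a-a')^2=Ca_0^2$, and Pinsker's inequality bounds the total variation by $1/4$. The rates differ by at least $a_0^2\sqrt{m/N}$. This gives the first term in each bound.

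Next take $h=N$, and compare $a=0$ with $a=a_0N^{-\alpha}$. Both processes belong to $\mathcal P_\alpha$, and $w[0:N]$ is standard Gaussian under both. This gives the term $mN^{-2\alpha}$.

### 6.3 A Mixture Bound

If $n<4$, the remaining terms in Theorem 3 are dominated, up to constants, by those already obtained. Assume $n\ge4$, and set
$$q=\lfloor n/4\rfloor\ge n/8,\qquad m'=\min\{m,q\}\ge m/4 .$$
An integer $p\ge1$ and an amplitude $\tau\le1/2$ will be chosen at the end.

*Construction.* For $1\le l\le p$, put $\omega_l=\pi(2l-1)/(2p)$ and
$$\phi_l(\omega)=\frac{e^{-2jp\omega}}{2p}\big(F_{2p}(\omega-\omega_l)+F_{2p}(\omega+\omega_l)\big).$$
The $2p$ points $\pm\omega_l$ are equally spaced, so $\sum_l|\phi_l|=1$. For $|h|<2p$, the coefficient of $e^{-j(2p+h)\omega}$ in $\phi_l$ is the real number $p^{-1}(1-|h|/2p)\cos(h\omega_l)$. The identities
$$\sum_{|h|<p}\cos(h\omega_l)\cos(h\omega_{l'})=p\,\mathbf 1_{l=l'},\qquad\cos((2p-h)\omega_l)=-\cos(h\omega_l)$$
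imply, for arbitrary matrices $O_l$,
$$\frac1{4p}\sum_l\|O_l\|_F^2\le\Big\|\sum_l\phi_lO_l\Big\|_{L_2}^2\le\frac2p\sum_l\|O_l\|_F^2.\tag{16}$$

Let $O_1,\dots,O_p$ consist of the first $m'$ rows of independent Haar-distributed $q\times q$ unitary matrices. Set
$$G=\tau\sum_l\phi_lO_l=\sum_{h=1}^{4p-1}G_he^{-jh\omega},$$
so that $\|G\|_\infty\le\tau$. Given $G$, let $(\eta^c,u^c)$ be a stationary circular complex Gaussian process with spectrum
$$\begin{bmatrix}I&G\\G^\star&I\end{bmatrix}.$$
Define $\eta=\sqrt2\operatorname{Re}\eta^c$ and $u=\sqrt2(\operatorname{Re}u^c,\operatorname{Im}u^c)$. Each is a standard white noise, and
$$\mathbb E\big[\eta[h]u[0]^\top\big]=\tilde G_h:=[\operatorname{Re}G_h,\ -\operatorname{Im}G_h].$$
Their cross-spectrum has norm at most $\tau$, because $[\operatorname{Re}O_l,-\operatorname{Im}O_l]$ has orthonormal rows.

Let the first $m'$ coordinates of $x$ be an independent standard white noise $\xi$. Let the first $m'$ coordinates of $y[k]$ be $\eta[k]+a_0\xi[k-1]$. Place $u$ in any $2q$ of the other coordinates of $w$, and fill the rest with independent standard white noise. The reference process is the case $\tau=0$.

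*Separation of the rates.* Let $S$ be the error covariance for predicting $\eta[0]$ from the past of $(\eta,u)$. Predicting from the past of $u$ alone shows that $S\preceq I-T$, where $T=\sum_h\tilde G_h\tilde G_h^\top$. We have $T\preceq\tau^2I$, and (16) gives $\operatorname{Tr}T\ge m'\tau^2/4$.

The vector $u[0]$ is independent of $\eta[0]$ and the past of $w$, so $\Sigma_{yy}=\operatorname{diag}(S,I)$. The past of $v$ is determined by $\xi[k]$ for $k\le-2$ together with the pasts of the other noises. Hence $\Gamma_{yy}\succeq\operatorname{diag}(S+a_0^2I,I)$. Since $S^{-1}\succeq I+T$,
$$2I^\infty\ge\log\det(I+a_0^2S^{-1})\ge m'\log(1+a_0^2)+\frac{a_0^2}4\operatorname{Tr}T .$$
The reference process has $2I^\infty=m'\log(1+a_0^2)$. So the rates differ by at least $cm\tau^2$.

*Closeness of the laws.* The data are a function of $(\eta^c,u^c)[0:N]$ and independent noise. It suffices to compare the laws of this complex vector.

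Let $A$ be the cross-covariance of $\eta^c[0:N]$ and $u^c[0:N]$, so $\|A\|_2\le\tau$. Let $A'$ be an independent copy. A Gaussian integral shows that the $\chi^2$ divergence of the mixture from the reference satisfies
$$1+\chi^2=\mathbb E\,|\det(I-AA'^\star)|^{-2}=\mathbb Ee^F,\qquad F=2\operatorname{Re}\sum_{i\ge1}\frac{\operatorname{Tr}\big((AA'^\star)^i\big)}i .$$
Fix $A'$. The law of $A$ is invariant under multiplication by a unit complex number, so $F$ has mean zero.

On the convex set $\|A\|_2\le1/2$, the function $F$ is Lipschitz in the Frobenius norm with constant $\frac83\|A'\|_F$. Also $A$ is linear in $G$, with $\|A\|_F^2\le N\|G\|_{L_2}^2$. By (16), $F$ is therefore Lipschitz in the $p$ unitary matrices, for the Euclidean sum of their Frobenius distances, with constant
$$L'\le6N\tau^2\sqrt{m'/p}.$$
A centered $L'$-Lipschitz function of independent Haar unitary matrices of size $q$ satisfies $\mathbb Ee^F\le e^{3L'^2/q}$. This follows from the logarithmic Sobolev inequality with constant $6/q$ (Meckes and Meckes, 2013, Theorem 15), by tensorization and Herbst's argument. Thus
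$$1+\chi^2\le\exp\Big(\frac{CN^2\tau^4m}{np}\Big).$$
The total variation is at most $\frac12\sqrt{\chi^2}$. It is at most $1/4$ if, for a small constant $\tau_0$,
$$\tau^4\le\tau_0^4\,\frac{np}{mN^2}.\tag{17}$$

*Choice of parameters.* The function $\Phi-I$ is the sum of two polynomials. The first has degree one and coefficients of norm at most $a_0$. The second has degree below $4p$ and supremum norm at most $\tau$.

For $\mathcal P_\alpha$, take $p=\lceil(mN^2/n)^{1/(4\alpha+1)}\rceil$ and $\tau=\tau_0p^{-\alpha}$. Then (17) holds, and Lemma 8 applies for small $a_0$ and $\tau_0$. The separation $cm\tau^2$ gives the last term of the first bound.

For $\mathcal P_{\rm rat}$, take $p=\lceil\log N/(32\log\rho^{-1})\rceil$ and choose $\tau$ to give equality in (17). Since $n\le N$, we have $\tau\le\tau_0(p/N)^{1/4}$. Also $\rho^{-4p}\le\rho^{-4}N^{1/8}$. The weighted sum in Lemma 8 is therefore at most
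$$3a_0/\rho+8p\tau\rho^{-4p}\le C(a_0+\tau_0),$$
so that lemma applies. The separation is at least $c\sqrt{mn\log N}/N$. ∎

## 7. Conclusion and Future Work

For rational spectra, the causally conditioned DI rate can be estimated with the optimal error $\sqrt{\min\{n_X,n_Y\}/N}$, even when the conditioning process has nearly as many coordinates as there are samples. In fixed dimension, the same estimator is minimax optimal for every positive Hölder exponent.

Several questions are left open. In the rational case, the sufficient sample size $n\log^4N$ exceeds the necessary size $n\log N$. For Hölder classes in growing dimension, the upper and lower bounds need not match when the second term of (4) dominates. The constants are dimension-free, but they have not been optimized and may be large for ill-conditioned spectra.
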